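# Stepwise Selection in Decomposable Models by Counting Common Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result of Deshpande, Garofalakis and Jordan on *forward selection* in decomposable models. That result consists of (1) a characterization of the edges whose addition keeps a model decomposable and (2) an algorithm that lists these edges in $O(n^2)$ time per step, where $n$ is the number of variables. We obtain both parts from one cycle of three implications. It shows that $x$ can be joined to $y$ exactly when $y$ has the largest number of common neighbors with $x$ within its connected component of the non-neighbors of $x$. An algorithm therefore needs only counts and connected components, and maintaining these under edge additions requires no theory of chordal graphs.

We also recover the original bound on the number of entropies computed per step, and extend the algorithm to *backward selection* and to mixed graphs.

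## 1 Introduction

Fitting an undirected graphical model usually calls for iterative methods. Decomposable models, whose graphs are chordal, are an exception: their maximum likelihood estimates have closed forms, and two such models that differ in one edge can be compared by a local calculation [Lau96]. They are thus well suited to stepwise search, provided that one can tell at each step which changes preserve chordality.

For forward selection, Deshpande, Garofalakis and Jordan [DGJ01] proved that two non-adjacent vertices can be joined iff they have a minimal separator made of common neighbors, and that all such pairs can be listed in $O(n^2)$ time per step. Their proof of the characterization uses lexicographic breadth-first search and a theorem on backward selection [FL89]. Their algorithm maintains a clique graph and an index of its separators. Its correctness rests on a lemma from [GHP95], three theorems on how the clique graph changes, and a case analysis of the pairs that become eligible.

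Other work tests or enumerates these pairs by means of junction trees [GG99, Iba08, TG09]. In graph theory they are called *two-pairs*. Spinrad and Sritharan [SS95] join two-pairs repeatedly to recognize weakly chordal graphs in $O(n^4)$ time. Berry, Sigayret and Sinoquet [BSS06] maintain the two-pairs of a growing chordal graph, and faster algorithms appear in [BSS05]. Mezzini [Mez12] obtains constant-time queries with $O(n^2)$ time per insertion or deletion. The simplest treatment we know is that of Thomas [Tho23, Section 3], who proves the characterization in two paragraphs and works with the graph alone. His test, however, takes a graph search for each pair, and does not give the $O(n^2)$ bound for all pairs together.

The contribution of this paper is a proof of the whole result, running time included, that is little longer than Thomas's proof of the characterization. We keep one direction of his argument and route the other through a numerical condition. The quantities in that condition can be updated directly from their definitions. As a result, the proof uses no elimination orders, maximal cliques, junction trees or clique graphs, and it never has to determine which pairs gain or lose eligibility in a step. We do not claim to shorten the known proof of the characterization taken alone, or to improve any running time.

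The ingredients have precedents. Arikati and Pandu Rangan [AR91] find two-pairs from the components of the non-neighbors of a vertex. Our numerical condition can be viewed as their test combined with a folklore fact: in a finite chordal graph, such a component has a vertex adjacent to its entire boundary (cf. [PRS26, Section 2]). The observation that a common neighbor of the ends of a chordless path is adjacent to the whole path is also known (cf. [Tho23, Lemma 11]). Our proof assumes none of these results.[^1]

Section 2 states the characterization and Section 3 gives the algorithm. These two sections, with their proofs in Appendices A and B, make up the complete argument. Section 4 counts entropy computations, Section 5 treats backward selection, Section 6 treats mixed graphs, and Section 7 concludes.

[^1]: The descriptions of [AR91, SS95, BSS05, BSS06, Mez12] rely on abstracts and recollection rather than the full texts. We claim no priority for any single ingredient.

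## 2 Characterizing the Eligible Edges

Let $G=(V,E)$ be a simple graph on $n$ vertices. A *hole* is a chordless cycle with at least four vertices, and $G$ is *chordal* if it has no hole. We write $N(x)$ for the set of neighbors of $x$, and put

$$N[x]=N(x)\cup\{x\},\qquad S_{xy}=N(x)\cap N(y).$$

A set $S\subseteq V\setminus\{x,y\}$, possibly empty, *separates* $x$ from $y$ if $G-S$ has no path between them. It is a *minimal separator* for $x$ and $y$ if, in addition, no proper subset separates them.

The criterion for deleting an edge is classical. We need it only in Section 5.

**Theorem 2.1** [FL89; Tho23, Theorem 5] If $xy$ is an edge of a chordal graph $G$, then $G-xy$ is chordal iff $S_{xy}$ is a clique.

In the criterion for adding an edge, the equivalence of conditions 1 and 2 is Theorem 2.2 of [DGJ01]. Condition 3 is the one our algorithm tests. Appendix A contains the proof.

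**Theorem 2.2** Let $x$ and $y$ be distinct non-adjacent vertices of a chordal graph $G$, and let $C$ be the component of $G-N[x]$ that contains $y$. The following are equivalent:

1. $G+xy$ is chordal.
2. Some set of common neighbors of $x$ and $y$ is a minimal separator for $x$ and $y$.
3. $|S_{xz}|\le|S_{xy}|$ for every $z\in C$.

When they hold, the set in condition 2 is $S_{xy}$. It is a clique, and it is the only minimal separator for $x$ and $y$.

A pair satisfying these conditions is called *eligible*.

## 3 Enumerating the Eligible Edges in Forward Selection

This section establishes the algorithmic part of the result of [DGJ01].

**Theorem 3.1** Suppose that eligible edges are added to a chordal graph one at a time. After each addition, all eligible pairs of the new graph can be listed in $O(n^2)$ worst-case time, including all updates, using $O(n^2)$ words of memory. Initialization takes $O(n^2)$ time for the null model and $O(n^3)$ time for an arbitrary model.

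### 3.1 Counts and Labels

Besides the adjacency matrix, we keep two $n\times n$ arrays:

- The *count* $c(x,y)=|S_{xy}|$.
- The *label* $\ell(x,y)$, defined for $y\notin N[x]$, which names the component of $G-N[x]$ containing $y$. Each component is named by one of its vertices.

One row of either array can be computed from scratch in $O(n^2)$ time. A row of counts takes $n$ set intersections, and a row of labels takes one graph search.

### 3.2 Updating and Reading the Arrays

#### 3.2.1 The Algorithm

Figure 1 shows the entire algorithm. Appendix B verifies it.

---

**Input:** a chordal graph $G$, its arrays $c$ and $\ell$, and an eligible pair $ab$

**Output:** the arrays and the eligible pairs of $G+ab$

1. Add the edge $ab$. Recompute rows $a$ and $b$ of both arrays from scratch, and copy these two rows of $c$ into the corresponding columns.
2. For every $x$ with $a,b\notin N[x]$, merge the label classes of $a$ and $b$ in row $x$ of $\ell$, keeping the label of $a$.
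3. For every $x$, find the largest count $c(x,\cdot)$ in each label class of row $x$. Report $xy$ for every $y$ that attains the maximum of its class.

Figure 1: One step of forward selection

---

#### 3.2.2 Complexity Analysis

Step 1 computes four rows, in $O(n^2)$ time. For each $x$, Step 2 takes one pass over a row and Step 3 takes two, with the maxima held in an array indexed by labels. The total is $O(n^2)$.

In the null model all counts are zero and $\ell(x,y)=y$, so initialization takes $O(n^2)$ time. For any other starting model we compute all $n$ rows from scratch, in $O(n^3)$ time.[^2]

[^2]: As in [DGJ01], the $O(n^2)$ bound is per step, with data carried over from the previous step. The same bound with no stored data would give Boolean matrix multiplication in quadratic time. Given $r\times r$ Boolean matrices $X$ and $Y$, take a clique $\{0,1,\dots,r\}$. Add vertices $u_i$ with $N(u_i)=\{k:X_{ik}=1\}$ and $v_j$ with $N(v_j)=\{0\}\cup\{k:Y_{kj}=0\}$. This graph is chordal, since the neighbors of each added vertex form a clique. If $X_{ik}=Y_{kj}=1$, then adding $u_iv_j$ creates the hole $u_i,k,0,v_j$. If there is no such $k$, then $N(u_i)$ is a separator made of common neighbors. Hence $u_iv_j$ is eligible iff $(XY)_{ij}=0$.

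## 4 Complexity of the Full Forward Selection Procedure

It remains to choose among the eligible pairs. Let $H(U)$ be the empirical entropy of a set $U$ of variables, and write $U+x$ for $U\cup\{x\}$. With KL divergence as the metric, the score given to an eligible pair $xy$ in [DGJ01] is

$$H(S_{xy}+x)+H(S_{xy}+y)-H(S_{xy})-H(S_{xy}+x+y).$$

The bound of [DGJ01, Theorem 4.3] on the cost of keeping these scores also follows without the clique graph.

**Theorem 4.1** Suppose that these four entropies are known for every eligible pair of a chordal graph $G$. Let $ab$ be eligible, and let $n_a,n_b$ be the degrees of $a,b$. Then at most $2(n-n_a)+2(n-n_b)$ further entropies are needed to score all eligible pairs of $G+ab$.

**Proof:** The symbols $N$ and $S$ refer to $G$. Let $xy$ be eligible in $G+ab$, and let $T$ be its set of common neighbors there. Then $T$ separates $x$ from $y$ in $G+ab$, hence also in $G$. If $T=S_{xy}$, the pair was already eligible, with the same four entropies.

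Otherwise, up to symmetry, $x=a$, $y\in N(b)\setminus N(a)$ and $T=S_{ay}+b$. Counting both symmetric cases, there are at most $(n-n_a)+(n-n_b)$ such pairs. We show that two of the four entropies are known for each.

In $G$, the set $S_{ab}$ separates $a$ from $b$, and so from the neighbor $y$ of $b$. Therefore $S_{ay}\subseteq S_{ab}$, and there are two cases:

- If $S_{ay}=S_{ab}$, then $H(T)$ and $H(T+a)$ occur in the score of $ab$.
- Otherwise choose $s\in S_{ab}\setminus S_{ay}$. As $s$ is a neighbor of $a$ outside $T$, the set $T$ separates $s$ from $y$ in $G$. As $S_{ab}+b$ is a clique, $T$ consists of common neighbors of $s$ and $y$. So $T=S_{sy}$, the pair $sy$ is eligible in $G$, and $H(T)$ and $H(T+y)$ occur in its score. ∎

Thus $k$ steps from the null model take $O(n^2k)$ time apart from entropy evaluations. Beyond the initial scores, they need $O(nk)$ such evaluations.

## 5 Backward Selection

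The same arrays serve a search that both adds and deletes edges.

**Theorem 5.1** Under any sequence of edge additions and deletions that preserve chordality, both the eligible pairs and the deletable edges can be listed in $O(n^2)$ time per step.

**Proof:** Suppose that $ab$ is deleted from $G$, leaving a chordal graph $G'$. Recompute the rows and columns of $a$ and $b$ as in Step 1. By Theorem 2.2, $S_{ab}$ separates $a$ from $b$ in $G'$. Find, with one search, the component $A$ of $a$ in $G'-S_{ab}$.

Any other row $x$ of $\ell$ can change only if $a,b\notin N[x]$. For such a row there are two cases:

- If some $s\in S_{ab}$ lies outside $N[x]$, the path $a,s,b$ replaces the deleted edge, and the components are unchanged.
- Otherwise $G'-N[x]$ is a subgraph of $G'-S_{ab}$. The component that contained $ab$ then splits in two, with the part containing $a$ inside $A$ and the part containing $b$ outside $A$. Label these parts $a$ and $b$.

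This takes $O(n)$ time per row, after which Step 3 lists the eligible pairs.

To list the deletable edges, also keep the number $d(x,y)$ of non-adjacent pairs inside $S_{xy}$, for all $x\ne y$. These numbers are zero in the null model, and can be initialized by direct counting for any other. By Theorem 2.1, an edge $xy$ is deletable iff $d(x,y)=0$.

When $ab$ is added or deleted, $d(a,b)$ is unchanged. For $x,y\notin\{a,b\}$, the value $d(x,y)$ changes by one if $a,b\in S_{xy}$, and is otherwise unchanged. For each of the $O(n)$ remaining pairs, $S_{xy}$ gains or loses at most one vertex, whose non-neighbors in the set can be counted in $O(n)$ time. ∎

## 6 Mixed Graphs

Models with both discrete and continuous variables reduce to the chordal case, as observed in [DGJ01].

**Theorem 6.1** [Lau96] A mixed graph $G$ is strongly decomposable iff the graph $G^*$, obtained by adding a vertex $*$ adjacent to exactly the discrete vertices, is chordal.

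It therefore suffices to run the algorithms on $G^*$ and ignore the pairs that contain $*$.

## 7 Conclusions

Whether an edge can be added to a decomposable model is decided by comparing numbers of common neighbors within a connected component. Adding an edge changes only two neighborhoods, so the numbers and the components are easy to keep current. These two facts give both the characterization and the $O(n^2)$ enumeration of [DGJ01], starting from nothing more than the definition of a chordal graph.

## A Proof of Theorem 2.2

A set that separates two vertices must contain all their common neighbors. Condition 2 therefore says exactly that $S_{xy}$ separates $x$ from $y$, and in that case $S_{xy}$ is the only minimal separator. It is a clique, since two non-adjacent members would form a hole with $x$ and $y$.

**1 ⇒ 2.** Suppose that $G-S_{xy}$ has a path from $x$ to $y$. A shortest one is chordless and has at least three edges, so it forms a hole with the edge $xy$.

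**2 ⇒ 3.** The set $C$ is connected, contains $y$ and avoids $S_{xy}$. So $S_{xy}$ separates $x$ from every $z\in C$, and hence contains $S_{xz}$.

**3 ⇒ 1.** Suppose that $G+xy$ has a hole. It must use the edge $xy$, and the rest of it is a chordless path $P=x,u,z,\dots,y$ of $G$ with at least three edges. Thus $z\in C$, and no vertex of $P$ lies in $S_{xy}$.

Every $s\in S_{xy}$ is adjacent to $z$. Otherwise, walk along $P$ from $z$ in each direction to the first neighbor of $s$; these exist because $s$ is adjacent to both ends. The subpath between these two neighbors would form a hole of $G$ with $s$.

So $S_{xz}$ contains $S_{xy}$ and the further vertex $u$, contradicting condition 3. ∎

## B Proof of Correctness of the Algorithm

Adding $ab$ changes no neighborhood except those of $a$ and $b$. Hence Step 1 recomputes every count that can change, as well as rows $a$ and $b$ of the labels.

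For any other $x$, the graph $G-N[x]$ keeps its vertex set. It gains the edge $ab$ if $a,b\notin N[x]$, and is otherwise unchanged. Gaining this edge merges the components of $a$ and $b$, as in Step 2.

Both arrays are now correct for the chordal graph $G+ab$, and Step 3 tests condition 3 of Theorem 2.2. With Section 3.2.2, this proves Theorem 3.1. ∎

## References

[AR91] S. R. Arikati and C. Pandu Rangan. An efficient algorithm for finding a two-pair, and its applications. *Discrete Applied Mathematics*, 31, 1991.

[BSS05] A. Berry, A. Sigayret and J. Spinrad. Faster dynamic algorithms for chordal graphs, and an application to phylogeny. In *Proc. WG*, pages 445–455, 2005.

[BSS06] A. Berry, A. Sigayret and C. Sinoquet. Maximal sub-triangulation in pre-processing phylogenetic data. *Soft Computing*, 10, 2006.

[DGJ01] A. Deshpande, M. Garofalakis and M. I. Jordan. Efficient stepwise selection in decomposable models. In *Proc. UAI*, 2001. arXiv:1301.2267.

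[FL89] M. Frydenberg and S. L. Lauritzen. Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika*, 76, 1989.

[GG99] P. Giudici and P. J. Green. Decomposable graphical Gaussian model determination. *Biometrika*, 86, 1999.

[GHP95] P. Galinier, M. Habib and C. Paul. Chordal graphs and their clique graphs. In *Proc. WG*, 1995.

[Iba08] L. Ibarra. Fully dynamic algorithms for chordal graphs and split graphs. *ACM Transactions on Algorithms*, 4, 2008.

[Lau96] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[Mez12] M. Mezzini. Fully dynamic algorithm for chordal graphs with $O(1)$ query-time and $O(n^2)$ update-time. *Theoretical Computer Science*, 445, 2012.

[PRS26] M. Pitz, L. Real and R. Schaut. On tree-decompositions for infinite chordal graphs. arXiv:2603.24305, 2026.

[SS95] J. Spinrad and R. Sritharan. Algorithms for weakly triangulated graphs. *Discrete Applied Mathematics*, 59, 1995.

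[TG09] A. Thomas and P. J. Green. Enumerating the decomposable neighbours of a decomposable graph under a simple perturbation scheme. *Computational Statistics & Data Analysis*, 53, 2009.

[Tho23] A. Thomas. Implementing a Metropolis sampler on decomposable graphs using a variety of ways to represent the graph. arXiv:2310.10774, 2023.
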